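# A SHORT PROOF OF THE CUBE-ROOT RULE FOR DESIGN POINTS IN TRANSFORMED DENSITY REJECTION

Claude

*Autonomous unpublished manuscript*

Key Words: Random variate generation, transformed density rejection, optimal design points, interpolation error

## ABSTRACT

Derflinger and Hörmann determined the asymptotically optimal distribution of design points for transformed density rejection on a compact interval, together with the resulting areas between hat, density and squeeze. We give a short proof of their theorem that can be checked by hand. The error formula of linear interpolation replaces their computer algebra, and the identity $t^3-3t+2=(t-1)^2(t+2)$ replaces the calculus of variations. We assume only that the transformation has a continuous positive derivative and that the transformed density has a continuous negative second derivative. Under these assumptions the argument also shows that the points are asymptotically optimal among all choices of design points that include the two ends of the interval.

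## 1. INTRODUCTION

Transformed density rejection, due to Gilks and Wild [5] and Hörmann [7], samples from a large family of distributions with one algorithm; see [8] for a full account. Its set-up encloses the density between a hat and a squeeze, which are built from tangents and secants at a number of design points. The areas between these three curves determine the cost of sampling, so the points should be placed to make the areas small.

Derflinger and Hörmann [2, Theorem 1] solved this problem asymptotically for smooth densities on a compact interval. Provided that a certain curvature function $\theta$ is positive, the points should be distributed in proportion to $\theta^{1/3}$. Their proof, the only one we know in this setting, first expresses the area of a cell through the intersection point of two tangents. It then differentiates this area three times by computer algebra, and controls a fourth derivative by means of five derivatives of the density. Finally it solves a constrained variational problem by the Euler equation.

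Cube-root rules are older. Without a transformation, the problem is that of approximating a convex curve by polygons. There the asymptotic formulas go back to Fejes Tóth [4], and McClure and Vitale [11] proved them using general results on optimal partitions of an interval. Ludwig [9] refined them by expansions in affine arc length. A transformation amounts to putting a weight on the area, and weighted approximation of convex bodies is treated in [10] and [1]. We borrow from this literature the idea of measuring a cell by its (weighted) affine length, which here is $\int\theta^{1/3}$ up to a constant. The reduction to a sum of cubes of numbers with a fixed total is the idea of Panter and Dite [12] in quantization; see also [6]. No result of these papers is used below.

The main simplification is to estimate the heights of hat and squeeze *before* taking the minimum of the tangents and before integrating. One formula then covers both tangents and the secant, the intersection point never appears, and no area is differentiated. After that, a single polynomial identity gives the optimal value, global minimality and uniqueness. Only mean value theorems and uniform continuity are needed.

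Section 2 fixes notation and assumptions. Section 3 computes the areas of a cell, and Section 4 deduces the theorem and its extension to arbitrary design points. Section 5 treats two other hats.

## 2. TRANSFORMED DENSITY REJECTION (TDR)

Let $f$ be a continuous quasi-density (a positive multiple of a density) on a compact interval $[q,r]$, and let $T$ be strictly increasing on $[\min f,\infty)$. Throughout the paper we assume:

- $T$ is continuously differentiable, and $T'(f(x))>0$ on $[q,r]$.
- The transformed density $g=T\circ f$ is twice continuously differentiable, and $g''<0$ on $[q,r]$.

Then the function

$$\theta(x)=-\frac{g''(x)}{24\,T'(f(x))} \tag{1}$$

is continuous and positive.

In [2], $T$ is increasing and five times differentiable, $f$ is five times continuously differentiable, and $\theta$ lies between two positive constants. These hypotheses imply ours: $T'(f(x))$ is non-negative and cannot vanish because $\theta(x)$ is finite, and then $\theta>0$ gives $g''<0$.

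Write $W=T^{-1}$, and put $W=\infty$ above the range of $T$. As $T'$ is continuous, it remains positive slightly beyond $\max f$. Hence, for some $\delta>0$, the function $W$ has a continuous positive derivative on

$$J=[\min g,\ \max g+\delta].$$

Design points $q=p_0<p_1<\dots<p_N=r$ divide the domain into $N$ cells. Consider a cell $I=[\alpha,\beta]$. For $y,z\in\{\alpha,\beta\}$ let $\ell_{yz}$ be the line that interpolates $g$ at $y$ and $z$, understood as the tangent when $y=z$. On $I$ the *hat* and the *squeeze* are

$$h=\min\{W(\ell_{\alpha\alpha}),\,W(\ell_{\beta\beta})\},\qquad s=W(\ell_{\alpha\beta}). \tag{2}$$

Since $g$ is concave, $s\le f\le h$. The three areas of the cell are

$$a_1(I)=\int_I(h-f),\qquad a_2(I)=\int_I(f-s),\qquad a_3(I)=a_1(I)+a_2(I),$$

and $A_j$ denotes the sum of $a_j$ over all cells.

## 3. THE AREAS OF ONE CELL

Let $\Delta=\beta-\alpha$. We write $X\simeq Y$ if, for small $\Delta$, we have $X=(1+\varepsilon)Y$ with $|\varepsilon|\le e(\Delta)$. Here $e$ is a function that depends only on $f$ and $T$ and tends to $0$ as $\Delta\to0$. For non-negative quantities this means $(1-e)Y\le X\le(1+e)Y$, so the relation is preserved by minima, sums and integrals.

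We start from the classical error formula of linear interpolation. For each $x\in I$ there is a $\xi\in I$ with

$$\ell_{yz}(x)-g(x)=-\tfrac12\,g''(\xi)\,(x-y)(x-z). \tag{3}$$

This is trivial for $x\in\{y,z\}$. Otherwise choose $K$ so that $\ell_{yz}(t)-g(t)-K(t-y)(t-z)$ vanishes at $t=x$. This function has the three zeros $x,y,z$, counted with multiplicity, so by Rolle's theorem its second derivative $-g''-2K$ has a zero $\xi\in I$.

Next we return to the original scale. By Eqn. (3), $|\ell_{yz}-g|\le\Delta^2\max|g''|$ on $I$. Moreover, neither the tangents nor the secant fall below $\min g$ on $I$. For small $\Delta$ we therefore have $\ell_{yz}(x)\in J$, and the mean value theorem for $W$ turns Eqn. (3) into

$$W(\ell_{yz}(x))-f(x)=-\tfrac12\,g''(\xi)\,W'(\eta)\,(x-y)(x-z),$$

with $\eta$ between $g(x)$ and $\ell_{yz}(x)$.

Let $p$ be any point of $I$. Then

$$|\xi-p|\le\Delta,\qquad |\eta-g(p)|\le\Delta\max|g'|+\Delta^2\max|g''|.$$

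On the compact rectangle $[q,r]\times J$, the function $(\xi,\eta)\mapsto-\frac12g''(\xi)W'(\eta)$ is uniformly continuous and bounded away from zero. Its value at $(p,g(p))$ is $12\,\theta(p)$. Thus

$$W(\ell_{yz}(x))-f(x)\simeq12\,\theta(p)\,(x-y)(x-z). \tag{4}$$

Inserting this into Eqn. (2) gives

$$h(x)-f(x)\simeq12\,\theta(p)\min\{(x-\alpha)^2,(\beta-x)^2\},$$

$$f(x)-s(x)\simeq12\,\theta(p)\,(x-\alpha)(\beta-x).$$

The minimum has integral $\Delta^3/12$ over $I$, and the product has integral $\Delta^3/6$. Hence $a_j(I)\simeq j\,\theta(p)\Delta^3$ for $j=1,2$, and by addition for $j=3$. Finally we choose $p$, by the mean value theorem for integrals, so that $\theta(p)^{1/3}\Delta=\int_I\theta^{1/3}$. The result is

$$a_j(I)\simeq j\left(\int_I\theta(x)^{1/3}dx\right)^3,\qquad j=1,2,3. \tag{5}$$

## 4. OPTIMIZING THE DESIGN POINTS

Define

$$L=\int_q^r\theta(x)^{1/3}dx,\qquad \tilde v(x)=\frac{\theta(x)^{1/3}}{L},\qquad t_i=N\int_{p_i}^{p_{i+1}}\tilde v(x)\,dx,$$

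and let

$$\varphi(t)=t^3-3t+2=(t-1)^2(t+2),\qquad D_N=\frac1N\sum_{i=0}^{N-1}\varphi(t_i).$$

For $t>0$ we have $\varphi(t)\ge0$, with equality only at $t=1$. The numbers $t_i$ have mean $1$, so their cubes have mean $1+D_N$. For the $i$-th cell the right-hand side of Eqn. (5) is $j(Lt_i/N)^3$. Summing over the cells, we obtain

$$N^2A_j=(1+o(1))\;jL^3\,(1+D_N) \tag{6}$$

whenever the length of the longest cell tends to zero.

As in [2], a *regular partitioning function* is a continuous positive function $v$ on $[q,r]$ with integral $1$. For each $N$ it generates design points by

$$\int_{p_i}^{p_{i+1}}v(x)\,dx=\frac1N,\qquad i=0,\dots,N-1. \tag{7}$$

The function $\tilde v$ is of this kind. We can now prove the theorem of Derflinger and Hörmann.

**THEOREM 1:** *Let $f$ and $T$ satisfy the assumptions of Section 2, let $p_0=q$ and $p_N=r$, and let $j\in\{1,2,3\}$. For every regular partitioning function the limit of $N^2A_j$ as $N\to\infty$ exists. The unique regular partitioning function that minimizes this limit is $\tilde v=\theta^{1/3}/L$, and its areas $\tilde A_j$ satisfy*

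$$\lim_{N\to\infty}N^2\tilde A_j=j\left(\int_q^r\theta(x)^{1/3}dx\right)^3.$$

**Proof:** The cells generated by $v$ have length at most $1/(N\min v)$, so Eqn. (6) applies. By Eqn. (7), $t_i$ is the ratio of the integrals of $\tilde v$ and $v$ over the $i$-th cell. Cauchy's mean value theorem therefore gives $t_i=\tilde v(x_i)/v(x_i)$ for some $x_i$ in that cell. As $\varphi(\tilde v/v)$ is uniformly continuous,

$$D_N=\sum_{i=0}^{N-1}\varphi\!\left(\frac{\tilde v(x_i)}{v(x_i)}\right)\int_{p_i}^{p_{i+1}}v(x)\,dx\ \longrightarrow\ D=\int_q^r\varphi\!\left(\frac{\tilde v(x)}{v(x)}\right)v(x)\,dx .$$

Thus $N^2A_j\to jL^3(1+D)$. The last integrand is continuous and non-negative, and it vanishes exactly where $v=\tilde v$. So $D=0$ for $v=\tilde v$, and $D>0$ for every other $v$. ∎

This completes the proof of [2, Theorem 1]. Eqn. (6) does not require the points to come from a partitioning function, and a few more lines give a stronger statement.

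**THEOREM 2:** *Let $f$ and $T$ satisfy the assumptions of Section 2, and let $j\in\{1,2,3\}$. For each $N$ choose arbitrary design points $q=p_0<\dots<p_N=r$. Then*

$$\liminf_{N\to\infty}N^2A_j\ge jL^3,$$

*and $N^2A_j\to jL^3$ if and only if $D_N\to0$.*

**Proof:** If a cell is replaced by a sub-interval, then by concavity of $g$ the hat on that sub-interval can only fall and the squeeze can only rise. Thus $a_j$ cannot increase. By Eqn. (5) it follows that, for every sufficiently small $d>0$, a cell of length at least $d$ has $a_j\ge\frac12d^3\min\theta$. Consequently, along any subsequence on which $N^2A_j$ is bounded, the length of the longest cell tends to zero and Eqn. (6) applies. Since $D_N\ge0$, this proves the inequality and the "only if" part.

Conversely, let $D_N\to0$. From

$$\bigl(N(p_{i+1}-p_i)\min\tilde v\bigr)^3\le t_i^3\le N(1+D_N)$$

we see that the length of the longest cell tends to zero. Eqn. (6) then gives $N^2A_j\to jL^3$. ∎

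## 5. TWO OTHER HATS

Eqn. (4) concerns each line separately, so it also covers two variants discussed in [2, Section 5]. The assumptions and the squeeze remain those of Section 2.

The *midpoint method* uses at each $x$ the tangent from the nearer end of the cell. Eqn. (4) gives the same estimate for $h-f$ as before, so Theorem 1 holds unchanged.

The variant based on Evans and Swartz [3] uses the tangent from one end, say $\alpha$, on the whole cell. Since $\int_I12(x-\alpha)^2dx=4\Delta^3$, the factors $j=1,2,3$ in Eqn. (5) become $4,2,6$. Theorem 1 holds with these factors and with the same $\tilde v$.

## 6. CONCLUSIONS

Under the assumptions of Section 2, each of the three areas of a small cell is asymptotically a fixed multiple of the cube of $\int\theta^{1/3}$ over that cell. These integrals have a fixed total, so the sum of their cubes is smallest when they are equal. These two facts yield the theorem of Derflinger and Hörmann, using only one derivative of the transformation and two of the transformed density.
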